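# Learning to Beat the Robust Deadline Under FDI Attacks: An Exponential Attack Threshold for Input-Constrained Systems with Unknown Matched Polynomial Drift

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines which deadlines a deterministic learning controller can guarantee for an input-constrained nonlinear system under false-data-injection (FDI) attacks. The unknown part of the drift is matched, is a polynomial of large degree $N$, and takes values in a known compact convex set. The task is to reach a target without leaving an operating domain, up to a small tolerance. Two times govern the answer: the worst-case minimum time when the model is known, and the value of the robust minimum-time game. Their ratio can be arbitrarily large. Under analyticity, rank and actuator-margin conditions at the initial states, every deadline strictly between them has a critical attack amplitude $e^{-\Theta(N)}$, provided the first time is evaluated on a slightly enlarged initial set. Below this amplitude, a controller that probes along a Cantor set of times meets the deadline. Above it, every causal controller fails. For any fixed positive attack bound, the smallest feasible deadline at high degree is the value of the robust game that includes this attack.

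## I. Introduction

Predefined-time learning control seeks to bring an unknown plant to its target by a deadline that the designer chooses. Vu and Doan [1] pose this problem with actuator limits, FDI attacks and disturbances, and divide the deadline among data acquisition, critic learning and regulation. They leave two questions open. One is the smallest deadline that is physically feasible, as a function of the actuator limits, the initial region and the attack bounds. The other is how to certify that probing yields informative data within an assigned time. The review [2] also lists deadline feasibility as open. Behind both questions is a more basic one: how much time can learning save when the data may be corrupted?

For uncertainty that varies freely in time, the smallest deadline is the value of a differential game [3]. An unknown drift is a weaker opponent, because it is a fixed continuous function of the state and can be learned. The weakness of continuous evasion strategies is classical [4]. For constrained or unknown nonlinear plants, recent work gives sufficient conditions for finite-time reachability [5], [6], while [7] gives limits imposed by feedback gain. Limits that bind every adaptive controller are known for scalar discrete-time stabilization [8] and peak regulation [9]. These results do not concern deadlines.

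On the data side, analytic systems admit universal identifying inputs [10] and obey a zero–one law for recovery from one experiment [11]. As noted in [11], that law does not control conditioning. The finite-sample bounds of [12] use random excitation and small-ball constants. A deadline guarantee under attack needs worst-case conditioning, with explicit dependence on the model size and the probing time.

This paper treats a matched polynomial uncertainty of degree $N$ in each variable, with values in a known compact convex set. Controllers are deterministic, and a deadline refers to first arrival within a small tolerance. Let $T_S$ be the worst-case deadline with a known model, $T_S^+$ its limit over shrinking neighborhoods of the initial set, and $T_R$ the robust deadline without attack. Let $a_N^*$ be the supremum of the attack amplitudes under which a deadline $T$ can be guaranteed. For large $N$, Theorem 4 gives the following.

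| Assigned deadline | Tolerable attack |
|---|---|
| $T<T_S$ | infeasible, even with a known model and no attack |
| $T_S^+<T<T_R$ | $e^{-CN}\le a_N^*\le e^{-cN}$ |
| $T>T_R$ | $a_N^*\ge c$, with no learning |

The bound $a_N^*\ge e^{-CN}$ uses the analyticity, rank and margin conditions of Assumption 2. The other entries do not.

The contributions are threefold. First, one bounded probing input of arbitrarily short duration $\tau$ determines every polynomial of degree $N$ with error amplification $\tau^{-CN}$. This order is optimal, and in dimension two or more no analytic trajectory attains it. Second, an attack of amplitude $e^{-cN}$ defeats every causal controller at every deadline below the robust one. Third, these results give the threshold above and, for each fixed positive attack bound, the exact smallest deadline at high degree. This answers the feasibility question of [1] for the present class.

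Several tools are borrowed. Lemma 1 combines Perron's method [13] with extremal aiming [3], [14]. Lemma 2 is a worst-case form of duality through smooth subsolutions [15]. The probe is related to the non-pluripolar curve of Diederich and Fornæss [16] and to stable analytic extrapolation [17]. Multiscale adversaries appear in online navigation among obstacles [18].

**Notation:** $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm. $A^\varepsilon$ is the closed $\varepsilon$-neighborhood of $A$ in the maximum norm, and $\|P\|_A=\sup_A|P|$. We write $Q=[-1,1]^n$, and $\Pi_N$ for the real polynomials of degree at most $N\ge1$ in each variable. The positive constants $c,C$ may change between lines and never depend on $N$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Four classical facts are used. The first two are Bernstein's inequalities [19], applied in each variable.

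**(F1)** For $P\in\Pi_N$ and $z\in\mathbb C^n$, $|P(z)|\le(1+2|z|)^{nN}\|P\|_Q$.

**(F2)** On a fixed closed cube inside $\operatorname{int}Q$, every $P\in\Pi_N$ has Lipschitz constant at most $CN\|P\|_Q$.

**(F3)** The Bernstein basis $\{\beta_y\}$ of $\Pi_N$ is indexed by the nodes $y\in\{-1+2j/N:0\le j\le N\}^n$. On $Q$ it is nonnegative and sums to one, and Hoeffding's inequality gives
$$\sum_{|y-x|>\delta}\beta_y(x)\le 2n\,e^{-N\delta^2/2}.$$

**(F4)** Let $E\subset[0,1]$ be compact with positive Hausdorff dimension. There is $\alpha\in(0,1)$ with the following property. If $\psi$ is holomorphic with $|\psi|\le1$ on $\{|z|<3\}$, and $|\psi|\le\delta$ on $E$, then $|\psi|\le\delta^\alpha$ on $\{|z|\le2\}$. This is the two-constants theorem for the nonpolar set $E$ [20].

### B. The Deadline Problem

Consider
$$\dot x=f_0(x)+g(x)\big(\theta(x)+u+a\big)+k(x)d,\qquad x(0)\in X,\tag{1}$$
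where $x\in\mathbb R^n$ is measured and $u\in U=\prod_{i=1}^m[-\bar u_i,\bar u_i]$. The attack and disturbance are unmeasured measurable signals with $|a|\le\bar a$ and $|d|\le\bar d$. As in [1], the attack enters after saturation.

**Assumption 1 (Plant and task).** The maps $f_0,g,k$ are known, bounded and Lipschitz. The initial set $X$, target $\mathcal G$ and operating domain $\Omega$ are nonempty and compact, with $X\subset\operatorname{int}\Omega$ and $\mathcal G\subset\Omega\subset\operatorname{int}Q$. For a known nonempty compact convex set $\Theta\subset\mathbb R^m$, the unknown map $\theta$ belongs to
$$\mathcal P_N=\{\theta\in\Pi_N^m:\theta(Q)\subset\Theta\}.$$

The choice of $Q$ is a normalization. Values outside $Q$ play no role, and $\theta$ is extended by composing it with the projection onto $Q$. All tolerances $\varepsilon$ are small enough that $\Omega^\varepsilon$ lies in a fixed closed cube inside $\operatorname{int}Q$.

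**Definition 1 (Causal controller).** A *scenario* is an admissible tuple $\mathsf s=(x_0,\theta,a,d)$. A *controller* assigns a measurable $U$-valued input $u_{\mathsf s}$ to each scenario, subject to one rule. If $u_{\mathsf s}$ generates the same state path on $[0,t]$ in scenarios $\mathsf s$ and $\mathsf s'$, then $u_{\mathsf s'}=u_{\mathsf s}$ almost everywhere on $[0,t]$.

This covers every deterministic feedback from the state and input history that has unique closed-loop solutions. Memory, bandwidth and computation are unrestricted.

**Definition 2 (Feasibility and critical attack).** A path *$\varepsilon$-meets* the deadline $T$ if $x(t)\in\mathcal G^\varepsilon$ and $x([0,t])\subset\Omega^\varepsilon$ for some $t\le T$. The deadline is *$\varepsilon$-feasible* for $(N,\bar a,\bar d)$ if one controller $\varepsilon$-meets it in every scenario. The *critical attack* is
$$a_N^*=\sup\{\bar a\ge0:\ T\text{ is }\varepsilon\text{-feasible for }(N,\bar a,0)\}.$$

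The next assumption is needed only to construct a learner.

**Assumption 2 (Probing conditions).** There is $\eta>0$ with $\Theta+[-\eta,\eta]^m\subset U$. The maps $f_0,g$ are real analytic near $X$. At each point of $X$, $g$ has rank $m$, and the vectors $\operatorname{ad}_{f_0}^jg_i$, $j\ge0$, $1\le i\le m$, span $\mathbb R^n$.

The rank conditions hold for controllable linear systems with independent inputs. They also hold for fully actuated manipulators with known inertia, where $\theta$ represents unknown torques.

### C. Deadline Certificates

For $w=(\vartheta,a,d)$ in $W=\Theta\times\{|a|\le\bar a\}\times\{|d|\le\bar d\}$, let $F(x,u,w)$ be the right-hand side of (1) with $\vartheta$ in place of $\theta(x)$. The Isaacs Hamiltonian is
$$
\begin{aligned}
H(x,p)&=1+\max_{w\in W}\min_{u\in U}p^\top F(x,u,w)\\
&=1+p^\top f_0-\sum_i(\bar u_i-\bar a)|p^\top g_i|+\max_{\vartheta\in\Theta}p^\top g\vartheta+\bar d\,\|k^\top p\|_1 .
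\end{aligned}\tag{2}
$$
The maximum and minimum commute because $u$ and $w$ enter additively.

**Definition 3 (Certificate).** A *certificate with $J$ pieces* is a function $V=\max_{i\le J}\varphi_i$, with $\varphi_i\in C^1(\mathbb R^n)$, such that $V<0$ on $\mathcal G$ and
$$H(x,\nabla\varphi_i(x))>0\quad\text{whenever }x\in\Omega\text{ and }\varphi_i(x)=V(x)\ge0.\tag{3}$$

Put $V^+=\max\{V,0\}$ and define three functions with values in $[0,\infty]$:

- $R(x)$ is the supremum of $V^+(x)$ over all certificates.
- $S(x)$ is the supremum over *one-piece* certificates for $\bar a=\bar d=0$.
- $R_\theta(x)$ is the supremum over all certificates for the known plant, that is, with $H$ replaced by $H_\theta(x,p)=1+\min_up^\top(f_0+g(\theta(x)+u))$.

The associated deadlines are
$$T_R(\bar a,\bar d)=\sup_XR,\qquad T_R=T_R(0,0),\qquad T_S=\sup_XS,\qquad T_S^+=\lim_{\rho\downarrow0}\sup_{X^\rho}S.$$
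Clearly $T_S\le T_R$. If $X$ ranges over concentric balls, monotonicity gives $T_S^+=T_S$ for all but countably many radii.

**Lemma 1 (Robust feedback).** *Let Assumption 1 hold, $T>T'\ge0$ and $\varepsilon>0$. There are $\nu>0$ and a memoryless sample-and-hold feedback that $\varepsilon$-meets $T$ from every $x_0$ with $R(x_0)\le T'$. It does so for $\dot x=F(x,u,w(t))+e(t)$, for all measurable $w(t)\in W$ and $|e(t)|\le\nu$. The same statement holds for a known plant with $R_\theta$ in place of $R$.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Known-model deadline).** *Let Assumption 1 hold.*

*(a) $R_\theta\le S$ for every $N$ and every $\theta\in\mathcal P_N$.*

*(b) Let $x_0\in\Omega$ and $0<T<S(x_0)$. There are $\varepsilon>0$, $N_0$ and $\theta\in\mathcal P_{N_0}$ such that, with $a=d=0$, no input $\varepsilon$-meets $T$ from $x_0$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Thus $T_S$ is the worst-case deadline for a designer who is told $\theta$. Knowing the model can improve on $T_R$ only when maxima of smooth certificates prove more than single smooth certificates do.

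## III. Predefined-Time Data Acquisition and Learning

Let $\Phi_t$ be the flow of $f_0$, and consider the nominal system
$$\dot\gamma=f_0(\gamma)+g(\gamma)v,\qquad |v|\le\eta.\tag{4}$$
The coordinate $\xi(t)=\Phi_{-t}(\gamma(t))$ is constant while $v=0$, and it can be moved in any direction in a short time.

**Lemma 3 (Local steering).** *Under Assumptions 1 and 2, there are an integer $r\ge1$ and $\tau_0>0$ with the following property. If $\xi\in X^{\tau_0}$, $0\le t<t'\le\tau_0$ and $|\xi'-\xi|\le(t'-t)^r$, then some input steers (4) from $\Phi_t(\xi)$ at time $t$ to $\Phi_{t'}(\xi')$ at time $t'$.*

*Proof.* See Appendix C. ∎

The probe uses this freedom to make $\xi$ visit every point of a product of $n$ Cantor sets.

**Theorem 1 (Cantor probe).** *Under Assumptions 1 and 2, there are $\tau_1,C_1>0$ with the following property. For every $x_0\in X$ and $0<\tau\le\tau_1$, there is a measurable input whose trajectory (4) from $x_0$ satisfies*
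$$\|P\|_Q\le\tau^{-C_1N}\max_{0\le t\le\tau}|P(\gamma(t))|\qquad\text{for all }N\ge1,\ P\in\Pi_N.\tag{5}$$

*Proof.* Take $\tau_1\le\min\{\tau_0,1/2\}$, and set $B=2^{n+2}$ and $\lambda=\frac12(\tau/2)^r$. For each binary array $b=(b_{ij})$, $0\le i\le n$, $j\ge1$, define
$$t(b)=\tau\sum_{j\ge1}B^{-j}\sum_{i=0}^n2^ib_{ij},\qquad \xi_i(b)=x_{0,i}+\lambda\sum_{j\ge1}b_{ij}B^{-rj}\quad(1\le i\le n).$$
The base-$B$ digits of $t(b)/\tau$ are at most $B/2-1$. If $b$ and $b'$ first differ in column $j$, then
$$|t(b)-t(b')|\ge\tfrac12\tau B^{-j},\qquad |\xi(b)-\xi(b')|\le2\lambda B^{-rj}\le|t(b)-t(b')|^r.\tag{6}$$

The times $t(b)$ form a compact null set $\mathcal K\subset[0,\tau]$ containing $0$. By (6), $\xi$ is a well-defined 1-Lipschitz function on $\mathcal K$. Extend it across each gap of $\mathcal K$ by Lemma 3, and put $v=0$ at all other times.

The extension is uniformly Lipschitz on the closed gaps, and hence Lipschitz on $[0,\tau]$. Therefore $\gamma(t)=\Phi_t(\xi(t))$ is absolutely continuous. It satisfies (4) almost everywhere, so it is the trajectory from $x_0$.

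The flow extends holomorphically and boundedly to a complex neighborhood of $\{0\}\times X$. After reducing $\tau_1$, the function
$$\Psi(z_0,z)=P\big(\Phi_{\tau z_0}(x_0+\lambda z)\big)$$
is holomorphic on the polydisc of radius $4$ in $\mathbb C^{n+1}$. By (F1), $|\Psi|\le A:=C^N\|P\|_Q$ there. We may assume $P\ne0$. Put $\delta=A^{-1}\max_t|P(\gamma(t))|$.

Let $E_s=\{\sum_jb_jB^{-sj}:b_j\in\{0,1\}\}$, and let $\alpha$ satisfy (F4) for both $E_1$ and $E_r$. Fix $z\in E_r^n$, which fixes rows $1,\dots,n$ of $b$. As row $0$ varies, $t(b)/\tau$ runs over $s_*+E_1$ for some $s_*\in[0,1]$. On this set, $|\Psi(\cdot,z)|\le A\delta$. Applying (F4) on the disc centered at $s_*$ gives
$$|P(x_0+\lambda z)|=|\Psi(0,z)|\le A\delta^\alpha,\qquad z\in E_r^n.$$

Now apply (F4) successively in $z_1,\dots,z_n$. With $\alpha'=\alpha^{n+1}$, this yields $\|P\|_{x_0+\lambda Q}\le A\delta^{\alpha'}$. Rescaling (F1) then gives
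$$\|P\|_Q\le(1+4/\lambda)^{nN}\big(C^N\|P\|_Q\big)^{1-\alpha'}\Big(\max_t|P(\gamma(t))|\Big)^{\alpha'}.$$
Solving for $\|P\|_Q$ and substituting $\lambda$ proves (5). ∎

**Remark 2 (Optimality and multisine probing).** The polynomial $(x_1-x_{0,1})^N$ has norm at least $1$ on $Q$, and is at most $(C\tau)^N$ on any trajectory of duration $\tau$. Hence (5) is optimal up to the value of $C_1$.

A multisine, as suggested in [1], applied in open loop to an unperturbed analytic plant gives a trajectory $\gamma$ that is analytic on $[0,\tau]$. By (F1), the $j$th Chebyshev coefficient of $P\circ\gamma$ is then at most $C^Ne^{-cj}\|P\|_Q$. Since $\dim\Pi_N=(N+1)^n$, some $P\ne0$ makes the first $N^n$ coefficients vanish. For this polynomial,
$$\max_t|P(\gamma(t))|\le C^Ne^{-cN^n}\|P\|_Q.$$
Thus no fixed analytic trajectory satisfies (5) when $n\ge2$.

**Theorem 2 (Learning within the deadline).** *Let Assumptions 1 and 2 hold, and fix $T,\varepsilon>0$. For every sufficiently small $\tau>0$ there is $C_*>0$ with the following property. If $\bar a,\bar d\le e^{-C_*N}$, then one controller, in every scenario, keeps $|x(t)-x_0|\le C\tau$ on $[0,\tau]$ and $\varepsilon$-meets every deadline $T'$ with*
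$$\tau+R_\theta(x(\tau))<T'\le T.\tag{7}$$
*Here $C$ is independent of $\tau$.*

*Proof.* The speed is bounded independently of $N$. Take $\tau\le\tau_1$ so small that all paths of (1) and (4) from $X$ remain, on $[0,\tau]$, in a compact subset of $\Omega$ on which $g$ has rank $m$. Divide $[0,\tau]$ into windows $[t_j,t_{j+1}]$ of equal length $h\le e^{-C_*N}$, and put $\omega=\bar a+\bar d+h$.

*Acquisition.* At the end of window $j$, compute
$$y_j=\frac1h\,g(x(t_j))^\dagger\Big[x(t_{j+1})-x(t_j)-\int_{t_j}^{t_{j+1}}\big(f_0(x)+g(x)u\big)\,dt\Big],$$
where $\dagger$ denotes the pseudoinverse. By (1) and (F2), there is a known constant $C_2$ such that
$$|y_j-\theta(x(t_j))|\le C_2N\omega.\tag{8}$$

Let $\bar y_j$ be a nearest point of $\Theta$ to $y_j$, and choose $\bar y_{-1}\in\Theta$ arbitrarily. On window $j$ apply $u=v-\bar y_{j-1}$, where $v$ is the input of Theorem 1. This lies in $U$, by Assumption 2 and the symmetry of $U$.

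The plant then obeys (4) up to an error that is bounded on the first window and at most $CN\omega$ afterwards. Gronwall's inequality gives $|x-\gamma|\le CN\omega$ on $[0,\tau]$.

*Estimation.* Choose any $\hat\theta\in\mathcal P_N$ that satisfies (8) for all $j$. The true $\theta$ is one such choice. Every point of $\gamma$ is within $CN\omega$ of some $x(t_j)$, so (F2) gives $|\hat\theta-\theta|\le CN^2\omega$ on $\gamma$. By (5),
$$\|\hat\theta-\theta\|_Q\le CN^2\tau^{-C_1N}\omega.\tag{9}$$

*Steering.* From $x(\tau)$, apply an input that $(\varepsilon/2)$-meets the smallest possible deadline for the model $\hat\theta$ with $a=d=0$. If any deadline can be met, this minimum is attained, because the dynamics are affine in $u$, $U$ is compact and convex, and the constraints are closed. Otherwise apply $u=0$.

Compare the systems $(\theta,0,0)$, $(\hat\theta,0,0)$ and $(\theta,a,d)$ under a common input. Suppose one of their paths stays in $\Omega^{\varepsilon/2}$ over an interval of length at most $T$. By (F2), (9) and Gronwall's inequality, the other two stay within
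$$Ce^{CNT}N^2\tau^{-C_1N}\omega$$
of it for as long as they remain in $\Omega^\varepsilon$. Since $\omega\le3e^{-C_*N}$, a large $C_*$ makes this at most $\varepsilon/4$ for every $N$. The estimate therefore holds over the whole interval.

Under (7), Lemma 1 supplies an input that $(\varepsilon/4)$-meets $T'-\tau$ for $(\theta,0,0)$. That input $(\varepsilon/2)$-meets $T'-\tau$ for $\hat\theta$, so the chosen input does too. The true path therefore $\varepsilon$-meets $T'$. ∎

**Remark 3.** This controller needs no initial stabilizing policy and no excitation hypothesis. After the probe, it attains the minimum time of the actual plant, up to the tolerance.

## IV. An Attack on Every Learning Controller

An adversary would like to choose the drift only as the state reaches new ground. By (F3), an exponentially small attack conceals such changes. The difficulty is that the controller can return to visited ground, where the drift is already fixed, and exploit it. It can do so at any time scale.

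The proof handles this in two steps. It acts only at record times of the certificate, when the distant past is out of reach. It then shows that the recent past is harmless at some scale, except on a small set of times.

**Theorem 3 (Concealed drift).** *Let Assumption 1 hold, $\bar a,\bar d\ge0$ and $0<T<T_R(\bar a,\bar d)$. There are $\varepsilon,c>0$ and $N_0$ such that $T$ is not $\varepsilon$-feasible for $(N,\bar a+e^{-cN},\bar d)$ when $N\ge N_0$.*

*Proof.* Fix $x_0\in X$ and a certificate $V=\max_{i\le J}\varphi_i$ with $V(x_0)>T$.

*Constants.* By compactness there are $\varepsilon,\mu>0$ such that $V<0$ on $\mathcal G^\varepsilon$ and
$$H(x,\nabla\varphi_i(x))\ge2\mu\quad\text{if }x\in\Omega^\varepsilon\text{ and }\varphi_i(x)=V(x)\ge0.\tag{10}$$
Let $\bar v$ bound the speed under attacks of size $\bar a+1$. Let $L>0$ be a common Lipschitz constant of the $\varphi_i$ on $Q$, and put $\Lambda=\max\{1,L\bar v\}$. Choose an integer $M\ge4$, and then an integer $K\ge1$, such that
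$$\frac{16\Lambda^2T}{M}+4J\Lambda T\Big(1-\frac1M\Big)^K<V(x_0)-T.\tag{11}$$

Choose $\ell_0\in(0,T]$ so that each $\nabla\varphi_i^\top F(\cdot,u,w)$ varies by at most $\mu$ over distances $\bar v\ell_0$ in $Q$, uniformly in $u$ and $w$. Set
$$\ell_j=\ell_0M^{-j},\qquad\delta=\frac{\ell_K}{2L},\qquad\omega_N=2n\operatorname{diam}(\Theta)\,e^{-N\delta^2/2},\qquad c=\frac{\delta^2}{4}.$$
Take $N$ so large that $\omega_N\le e^{-cN}$, and that $|\nabla\varphi_i^\top g\,z|\le\mu$ on $Q$ whenever $|z|\le\omega_N$. None of these choices depends on the controller, which we now fix.

*Record times and covered times.* For a closed-loop path from $x_0$, let $T_e$ be the largest $t\le T$ such that $x\in\Omega^\varepsilon$ and $V(x)\ge0$ throughout $[0,t]$. On $[0,T_e]$ define
$$Z(t)=V(x(t))+t,\qquad A_i=\{t:\varphi_i(x(t))=V(x(t))\}.$$
Call $t$ a *record* if $Z(t)=\min_{[0,t]}Z$. At a record,
$$V(x(s))\ge V(x(t))+(t-s),\qquad 0\le s\le t.\tag{12}$$

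For $0\le j<K$, call $t$ *$(i,j)$-covered* if $t\in A_i$ and every $s\in[0,t]$ with $s\ge t-\ell_j/2$ is within $\ell_{j+1}$ of $A_i\cap[0,t]$. Both notions depend only on the path up to $t$.

*Construction.* Start with any scenario of the form $\theta=\sum_yc_y\beta_y$, $c_y\in\Theta$, and modify it in stages. By (F3), every polynomial of this form lies in $\mathcal P_N$.

The first stage starts at $0$. Each later stage starts at the first record of the current path that is at most $T_e$ and is not earlier than the end of the preceding stage. If there is no such record, the construction stops. A stage starting at $t$ has one of two types.

1. If $t$ is not covered, the stage is *idle*. It lasts $\ell_K$ and changes nothing.
2. If $t$ is $(i,j)$-covered, fix one such pair. The stage is *active* and lasts $\sigma=\ell_j/(4\Lambda)$.

In an active stage, let $(\vartheta^*,a^*,d^*)\in W$ attain the maximum in $H(x(t),\nabla\varphi_i(x(t)))$, and make three changes:

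- Reset $c_y=\vartheta^*$ at every node farther than $\delta$ from $x([0,t])$.
- Set $(a,d)=(a^*,d^*)$ on $[t,\infty)$.
- On $[0,t)$, alter $a$ so that $\theta(x(s))+a(s)$ keeps its former value.

The former input generates the same path on $[0,t]$ in the new scenario. By Definition 1, the closed-loop path on $[0,t]$ is therefore unchanged, provided the new scenario is admissible.

To check admissibility, note that time $0$ is covered, so the first stage is active. Fix a time $s$ and consider the last active stage so far that starts at or before $s$. It set $|a(s)|\le\bar a$. Later stages preserve every coefficient within $\delta$ of $x(s)$. By (F3), their *combined* effect on $\theta(x(s))$ is at most $\omega_N$. Hence $|a(s)|\le\bar a+\omega_N$ in every scenario constructed.

Stage lengths are bounded below, so the construction stops after finitely many stages. From now on, $x$ is the final path. During each stage it coincides with the path of the scenario in force at that stage.

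*Loss in an active stage.* Let the stage start at an $(i,j)$-covered record $t$, and let $t\le s\le\min\{t+\sigma,T_e\}$. Let $s'$ be the last time in $[t,s]$ at which the state is within $2\delta$ of $x([0,t])$. Choose $t'\le t$ with $|x(s')-x(t')|\le2\delta$. By (12),
$$t-t'\le V(x(t'))-V(x(t))\le2L\delta+\Lambda\sigma=\ell_K+\ell_j/4\le\ell_j/2.$$
Since $t$ is covered, there is $t''\in A_i\cap[0,t]$ with $|t''-t'|\le\ell_{j+1}$. Again by (12), $\varphi_i(x(t''))=V(x(t''))\ge V(x(t))$. Consequently,
$$\varphi_i(x(s'))\ge V(x(t))-\Lambda\ell_{j+1}-2L\delta\ge V(x(t))-2\Lambda\ell_{j+1}.$$

On $(s',s]$, every node within $\delta$ of the state carries $\vartheta^*$ in the scenario of this stage. Hence $|\theta(x)-\vartheta^*|\le\omega_N$ there. By (10) and the choices of $\ell_0$ and $N$, whatever the input,
$$\frac{d}{dt}\varphi_i(x)\ge-1+2\mu-\mu-\mu=-1$$
almost everywhere on $(s',s]$. Since $V\ge\varphi_i$, it follows that
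$$Z(s)\ge Z(t)-2\Lambda\ell_{j+1}=Z(t)-\frac{8\Lambda^2}{M}\,\sigma.\tag{13}$$
The stage lengths sum to at most $T+\ell_0\le2T$. Active stages therefore lower the running minimum of $Z$ by at most $16\Lambda^2T/M$ in total.

*Loss in the idle stages.* Let $D_i$ consist of the times in $A_i$ that are not $(i,j)$-covered for any $j$. Take $j<K$ and a closed interval $I$ of length $\ell_j$, and divide it into $M$ closed subintervals of length $\ell_{j+1}$. We claim that one of them misses $D_i$.

This is clear if the closed right half of $I$ misses $D_i$. Otherwise that half contains some $t\in D_i$. There is then a point $s\in[t-\ell_j/2,t]\subset I$ at distance more than $\ell_{j+1}$ from $A_i\cap[0,t]$. Because $t\in A_i$, the point $s$ is equally far from all of $A_i$. A subinterval containing $s$ misses $D_i$, which proves the claim.

Cover $[0,T]$ by at most $2T/\ell_0$ intervals of length $\ell_0$, and apply the claim $K$ times. Then $D_i$ is covered by at most $(2T/\ell_0)(M-1)^K$ closed intervals of length $\ell_K$.

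Idle stages start in $\bigcup_iD_i$, at times at least $\ell_K$ apart. Each of these intervals thus contains at most two starts. An idle stage lowers $Z$ by at most $\Lambda\ell_K$, so the total loss in idle stages is at most
$$2J\,\frac{2T}{\ell_0}(M-1)^K\Lambda\ell_K=4J\Lambda T\Big(1-\frac1M\Big)^K.$$

*Conclusion.* There are no records outside the stages, so the running minimum of $Z$ is constant there. By (11), $Z>T$ on $[0,T_e]$, and in particular $V(x(T_e))>0$.

If the path $\varepsilon$-met the deadline, $V(x)$ would become negative by time $T$ while the path stayed in $\Omega^\varepsilon$. That would force $V(x(T_e))=0$, a contradiction. ∎

## V. Feasible Deadlines and Their Resilience

**Theorem 4 (Exponential attack threshold).** *Let Assumption 1 hold and $T>0$. For every sufficiently small $\varepsilon>0$, the following statements hold.*

*(i) If $T<T_S$, then for all large $N$ the deadline cannot be $\varepsilon$-met for some $x_0\in X$ and $\theta\in\mathcal P_N$, even if $\theta$ is known and $a=d=0$.*

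*(ii) If Assumption 2 holds and $T_S^+<T<T_R$, then there are $c,C>0$ such that, for all large $N$,*
$$e^{-CN}\le a_N^*\le e^{-cN}.\tag{14}$$

*(iii) If $T>T_R$, then $\inf_Na_N^*>0$, and one memoryless sampled feedback serves for all $N$.*

*Proof.* Part (i) is Lemma 2(b), since the classes $\mathcal P_N$ increase with $N$.

For (ii), Theorem 3 with $\bar a=\bar d=0$ gives the upper bound. For the lower bound, choose $\tau$ in Theorem 2 so small that $\tau+\sup_{X^{C\tau}}S<T$. Lemma 2(a) then gives (7) with $T'=T$ in every scenario.

For (iii), apply Lemma 1 with $\bar a=\bar d=0$ and $T'=T_R$. Treat $\theta(x(t))$ as a $\Theta$-valued signal and $g(x)a$ as the perturbation $e$. ∎

**Theorem 5 (Smallest deadline under a fixed attack bound).** *Let Assumption 1 hold, $\bar a>0$, $\bar d\ge0$ and $T>0$.*

*(i) If $T>T_R(\bar a,\bar d)$, then $T$ is $\varepsilon$-feasible for $(N,\bar a,\bar d)$ for every $\varepsilon>0$ and every $N$.*

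*(ii) If $T<T_R(\bar a,\bar d)$, then $T$ is not $\varepsilon$-feasible for $(N,\bar a,\bar d)$ when $\varepsilon$ is small and $N$ is large.*

*Proof.* Part (i) is Lemma 1. For (ii), take a certificate with $V(x_0)>T$ for some $x_0\in X$. Inequality (3) is strict on a compact set, so $V$ remains a certificate for some $\bar a'\in(0,\bar a)$. Apply Theorem 3 with $\bar a'$, and take $N$ so large that $\bar a'+e^{-cN}\le\bar a$. ∎

**Remark 4 (Explicit bounds).** Each certificate gives an explicit lower bound on the deadline at high degree, checked through (2) and (3). By Theorem 5, these bounds are exhaustive.

Suppose $\Theta=\prod_i[-\bar\theta_i,\bar\theta_i]$, $\bar d=0$ and $\bar u_i>\bar\theta_i+\bar a$. Then (2) is the minimum-time Hamiltonian of the nominal plant with limits $\bar u_i-\bar\theta_i-\bar a$. It is concave in $p$, so the proof of Lemma 2(a) gives $T_S=T_R$. For such uncoupled bounds, the interval in Theorem 4(ii) is empty, and even a perfect model does not improve the worst-case deadline. The next section shows that coupled bounds can make the interval arbitrarily long.

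## VI. Analytical Illustration

Let $q\ge5$ be odd and $\eta=2^{-q}$. Consider
$$\dot x_1=-x_2^q+\theta_1(x)+u_1+a_1,\qquad \dot x_2=-x_1^q+\theta_2(x)+u_2+a_2,$$
with $\bar u_1=\bar u_2=1+\eta$. The uncertainty is a unit load shared between the two channels:
$$\Theta=\{\vartheta:\ \vartheta_1,\vartheta_2\le0,\ \vartheta_1+\vartheta_2=-1\}.$$
Take $X=\{(-1,-1)\}$, $\mathcal G=\{|x|\le1/4\}$ and $\Omega=[-2,2]^2$. Assumptions 1 and 2 hold after cutting off $f_0$ outside $[-3,3]^2$ and rescaling that square to $Q$.

**Proposition 1.** *For this plant, $T_S^+\le2$ and $T_R\ge2^{q-3}$.*

*Proof.* Suppose $\theta$ is known and $a=0$. In $[-1,0]^2$, the admissible input $u=(1,1)-f_0(x)$ gives the velocity $(1+\theta_1,1+\theta_2)$. Its components are nonnegative and sum to one. Its backward trajectory from the origin therefore reaches one of the sides $x_1=-1$ or $x_2=-1$.

Along the side $x_2=-1$, the admissible input $u=(-\theta_1,\,x_1^q-\theta_2)$ gives velocity $(1,0)$. The other side is symmetric. Joining the two arcs gives a path from $(-1,-1)$ to the origin. Along it, $x_1+x_2$ increases at unit rate, so it takes time $2$.

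Near $(-1,-1)$, every velocity of norm at most $\eta/2$ is available. Hence Lemma 2(b) gives $S\le2+2\rho/\eta$ on $X^\rho$ for small $\rho$, and $T_S^+\le2$.

For the second bound, take $\psi\in C^1(\mathbb R)$ with $\psi(1/4)<0$, $0\le\psi'<1/(2\eta)$, and $\psi'=0$ on $[1/2,\infty)$. Put $\varphi_i(x)=\psi(-x_i)$, so that $V<0$ on $\mathcal G$.

Suppose $\varphi_1(x)=V(x)$. If $\psi'(-x_1)=0$, then $H=1$. Otherwise $-x_2\le-x_1<1/2$. The choice $\vartheta=(-1,0)$ then forces $\dot x_1\le2\eta$, so $H\ge1-2\eta\psi'(-x_1)>0$. The case of $\varphi_2$ is symmetric, and thus $V$ is a certificate. Finally, $V(-1,-1)=\psi(1)$ can be arbitrarily close to $1/(8\eta)=2^{q-3}$. ∎

For $q=13$, a small tolerance and large $N$, a learner arrives by time $3$ whenever the attack is below $e^{-CN}$. Once the attack bound reaches $e^{-cN}$, no controller can guarantee arrival even by time $1000$.

## VII. Discussion

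In Theorem 4(ii), the attack removes a negligible share of the actuator's authority. Its effect is to prevent extrapolation: the drift a short distance ahead can be changed with no visible trace in the data. Under an attack bound $\bar a\to0$, the largest model degree for which such a deadline can be guaranteed is of order $\log(1/\bar a)$.

The impossibility results apply to every controller in Definition 1, including critic-based and replay-based schemes whose data come from the run itself. They also apply to the stronger requirement of reaching the target and remaining there. The attack can be switched off after time $T$, so a finite-energy requirement with no prescribed energy bound, as in [1], does not exclude it.

The results have limits. The positive statements concern first arrival. The learner uses exact state measurements, exponentially short windows and a measurable probing input, and no claim is made about its computational cost. The constants $c$ and $C$ in (14) are not shown to agree. The boundary deadlines $T\in[T_S,T_S^+]$ and $T=T_R$ are not decided. Randomized controllers and data from earlier runs are not treated.

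## VIII. Conclusion

For matched polynomial uncertainty of high degree, one-piece certificates give the worst-case deadline with a known model. Their finite maxima give the smallest deadline under any fixed positive attack bound. Under the probing conditions, learning attains every deadline between $T_S^+$ and $T_R$. The largest attack it can then tolerate is exponentially small in the degree, and a Cantor probe achieves this order in the exponent.

## Appendix A: Proof of Lemma 1

The argument uses only that $F$ is bounded, continuous, Lipschitz in $x$, and additive in $u$ and $w$. It therefore also covers $R_\theta$.

The function $R$ is lower semicontinuous and vanishes on $\mathcal G$. It is infinite outside $\Omega$, since every $C^1$ function that is negative on $\Omega$ is a certificate. The maximum of two certificates is a certificate.

*Supersolution property.* Let $\psi\in C^1$ satisfy $\psi\le R$, with equality at $y\in\Omega\setminus\mathcal G$. We claim that
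$$H(y,\nabla\psi(y))\le0.\tag{15}$$
Suppose not, and put $\psi_1(x)=\psi(x)-\|x-y\|^2+\rho^2/8$. For small $\rho$, the ball $\|x-y\|\le\rho$ misses $\mathcal G$, and $H(x,\nabla\psi_1)>0$ on it. On the annulus $\rho/2\le\|x-y\|\le\rho$ we have $\psi_1<R$. By compactness, one certificate $V$ satisfies $\psi_1<V^+$ on the whole annulus.

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on the inner ball and is supported in the outer ball. Put $\varphi=\chi\psi_1-(1-\chi)$. Outside the open inner ball $\varphi<V^+$, so $\varphi$ is never both maximal and nonnegative there. Also $\varphi=-1$ on $\mathcal G$. Thus $\max\{V,\varphi\}$ is a certificate that exceeds $R$ at $y$. This contradiction proves (15).

*Feedback.* Let $L_F>0$ be a Euclidean Lipschitz constant of $F$ in $x$. Set $\kappa=2L_F$, $\lambda=4T/\varepsilon^2$ and
$$Y(x)=\min_y\big\{R(y)+\lambda e^{\kappa R(y)}\|x-y\|^2\big\}.$$
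Then $0\le Y\le R$. At a sampled state $x$ with $Y(x)\le T$, select a minimizer $y$. It lies in $\Omega$ and satisfies $R(y)\le T$ and $\|x-y\|\le\varepsilon/2$. If $y\in\mathcal G$, the task is complete.

Otherwise define a smooth function $\psi$ implicitly by
$$\psi(z)+\lambda e^{\kappa\psi(z)}\|x-z\|^2=Y(x).$$
The left-hand side is strictly increasing in $\psi(z)$, so $\psi\le R$, with equality at $y$. Put $\mathcal E(z)=\lambda e^{\kappa R(y)}\|z-y\|^2$. Differentiation gives $\nabla\mathcal E(x)=(1+\kappa\mathcal E(x))\nabla\psi(y)$. By (15), some $u\in U$ satisfies, for all $w\in W$,
$$\nabla\mathcal E(x)^\top F(x,u,w)\le-(1+\kappa\mathcal E(x))+2L_F\mathcal E(x)=-1.$$

Hold this input for time $h$. Since $Y\le R(y)+\mathcal E$, with equality at $x$, the value of $Y$ falls by at least $h(1-C(h+\nu))$. Here $C$ is independent of $x$, $h$ and $\nu$. At all other sampled states, use $u=0$.

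Because $Y\ge0$, the task is complete by time $T'/(1-C(h+\nu))$. This is at most $T$ when $h$ and $\nu$ are small. Until then the sampled states lie in $\Omega^{\varepsilon/2}$, so for small $h$ the path lies in $\Omega^\varepsilon$. ∎

## Appendix B: Proof of Lemma 2

(a) Let $V=\max_{i\le J}\varphi_i$ be a certificate for $H_\theta$, and put
$$\varphi^s=\frac1s\log\Big(\frac1J\sum_ie^{s\varphi_i}\Big).$$
Then $V-s^{-1}\log J\le\varphi^s\le V$. The gradient $\nabla\varphi^s$ is a convex combination of the $\nabla\varphi_i$, with weights at most $e^{-s(V-\varphi_i)}$.

By compactness, there is $\mu>0$ such that $H_\theta(x,\nabla\varphi_i)\ge\mu$ whenever $x\in\Omega$, $V(x)\ge0$ and $\varphi_i(x)\ge V(x)-\mu$. The remaining weights are at most $e^{-s\mu}$. Since $H_\theta$ is concave in $p$, for large $s$ we have $H_\theta(x,\nabla\varphi^s)>0$ on $\Omega\cap\{\varphi^s\ge0\}$.

On $\Omega$ we have $H\ge H_\theta$. Hence $\varphi^s$ is a one-piece certificate, and letting $s\to\infty$ proves (a).

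(b) Take a one-piece certificate $\varphi$ with $\varphi(x_0)>T$. Near each point of the compact set $\Omega\cap\{\varphi\ge0\}$, some constant $\vartheta\in\Theta$ satisfies
$$1+\min_u\nabla\varphi^\top\big(f_0+g(\vartheta+u)\big)>0.$$
The left-hand side is affine in $\vartheta$. A partition of unity therefore gives a continuous map $Q\to\Theta$ that satisfies the inequality on the whole set. Its Bernstein polynomials take values in $\Theta$ and converge uniformly. So some $\theta\in\mathcal P_{N_0}$ satisfies it too.

For small $\varepsilon$, the inequality persists on $\Omega^\varepsilon\cap\{\varphi\ge0\}$, and $\varphi<0$ on $\mathcal G^\varepsilon$. Along any path in $\Omega^\varepsilon$, $\varphi$ decreases at rate at most one until its first zero. That zero cannot occur by time $T$. ∎

## Appendix C: Proof of Lemma 3

In the coordinate $\xi$, system (4) reads
$$\dot\xi=\tilde g(t,\xi)v,\qquad \tilde g(t,\xi)=D\Phi_t(\xi)^{-1}g(\Phi_t(\xi)),$$
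and $\partial_t^j\tilde g(0,\xi)=\operatorname{ad}_{f_0}^jg(\xi)$. By Assumption 2 and compactness, there is an integer $l$ such that
$$\sum_{j\le l}\|\partial_t^j\tilde g(t,\xi)^\top p\|\ge c\|p\|$$
for all $p$, all small $t$ and all $\xi$ near $X$.

Put $\Delta=t'-t$. Taylor's formula and the equivalence of norms on polynomials of degree at most $l$ give, for small $\Delta$,
$$\Gamma:=\int_t^{t'}\tilde g(s,\xi)\tilde g(s,\xi)^\top ds\succeq c\Delta^{2l+1}I.$$

Let $r=4l+2$. For $|y|\le2\Delta^r$, apply $v(s)=\tilde g(s,\xi)^\top\Gamma^{-1}y$. Then $|v|\le C\Delta^{2l+1}$, which is at most $\eta$ when $\tau_0$ is small. The coordinate moves by at most $C\Delta^{2l+2}$. Its endpoint is therefore $\xi+y+e(y)$, where $e$ is continuous and
$$|e(y)|\le C\Delta^{4l+4}\le\Delta^r.$$

The map $y\mapsto\xi'-\xi-e(y)$ sends the cube $|y|\le2\Delta^r$ into itself. A Brouwer fixed point gives the required input. ∎
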